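# OPTIMAL RATES FOR THE FORWARD-BACKWARD ALGORITHM WITH RANDOM GRIDDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signal built from a few atoms can be recovered by minimizing a convex loss over an atomic norm ball. Rao, Shah, Wright and Nowak proved that their forward-backward algorithm for this problem has error $O(1/T)$ after $T$ iterations, provided that each forward step searches the whole atomic set. We show that when the coefficients are reoptimized exactly, this search can be replaced by random sampling and the rate can be improved. Fix the number $m$ of measurements. Then $T$ iterations on fresh random grids of $r$ atoms are as accurate as an exact solve on one random grid of order $rT$ atoms, although the backward steps keep only $m$ atoms. For moment problems the error is $O((rT)^{-2})$, which is optimal. If each forward step draws one atom from among those that lower the loss, the error is $\exp(-\Omega(T^{1/m}))$ on every compact atomic set, for a suitable sampling distribution. No nondegeneracy, strong convexity or Lipschitz gradient is needed.

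**Index Terms**— Atomic Norm, Forward-Backward Algorithm, Random Gridding, Convergence Rates

## 1. INTRODUCTION

Sparse vectors, group-sparse images and sums of a few sinusoids are all short combinations of elements from a known set of atoms. The atomic norm [2] turns the recovery of such signals into a convex program. Greedy methods [3] solve this program by adding one atom at a time. Rao, Shah, Wright and Nowak [1] added a backward step that discards atoms, and their Theorem 4.1 shows that the $O(1/T)$ rate survives. The journal version [4] has the same rate and permits a small relative error in the forward step.

Faster rates for methods of this type have required more structure. Examples are an interior solution [4], a polyhedral feasible set [5], a nondegenerate dual certificate [6], and a sharpness condition [7]. Outside this class, Halbey, Welzel and Pokutta [8] reach accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ linear minimizations in fixed dimension, by maintaining a localization region and an archive of atoms. All of these results need a global search over the atomic set.

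For moment problems, the authors of [1] avoided this search by drawing a new random grid at each iteration. Their experiments were successful, but their theorem does not cover the method. The subsampling analysis of [9] does not cover it either, since it needs each atom to be sampled with positive probability. The difficulty is that a single grid is coarse, and the backward steps erase almost everything seen in earlier grids.

In this paper we prove that this forgetting costs only a factor that depends on the number of measurements (Theorem 4.1). For moment problems, grids of constant size then give the rate $1/T^2$. We also count the atoms that are actually added. Measured per added atom, as in [1], the rate improves from $1/T$ to $\exp(-\Omega(T^{1/m}))$ (Theorem 4.2).

The closest earlier work concerns random pivoting in linear programming. Clarkson [10] solves programs of fixed dimension in linear time, by algorithms that store or reweight violated constraints. The process that remembers only its current basis is known as "one line and $n$ points," and it is a special case of the algorithm studied here. Gärtner et al. [11] proved a tight $O(\log^2 n)$ bound on its number of pivots in the plane. Milatz [12] proved a lower bound of $\Omega(\log^m n)$ in $\mathbb R^m$. Theorem 4.2 supplies the matching upper bound, which to our knowledge is new for $m\ge3$. Our first lemma adapts the random sampling technique of [13, 14].

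## 2. NOTATIONS AND PROBLEM SETUP

Let $\mathcal A\subset\mathbb R^p$ be compact, and let $R=\max_{\boldsymbol a\in\mathcal A}\|\boldsymbol a\|$ in the Euclidean norm. For $S\subset\mathcal A$, let $\mathrm{co}(S,\tau)$ be the set of finite sums $\sum_{\boldsymbol a\in S}c_{\boldsymbol a}\boldsymbol a$ with $c_{\boldsymbol a}\ge0$ and $\sum c_{\boldsymbol a}\le\tau$. The atomic norm ball of radius $\tau$ is $\mathrm{co}(\mathcal A,\tau)$. We consider

$$\min_{\boldsymbol x}\ f(\boldsymbol x):=F(\boldsymbol{\Phi x})\quad\text{subject to}\quad\|\boldsymbol x\|_{\mathcal A}\le\tau, \tag{1}$$

where $\boldsymbol\Phi$ has $m\ge1$ rows and $F:\mathbb R^m\to\mathbb R$ is convex and differentiable. This includes the least-squares loss of [1]. With $\boldsymbol\Phi=I$, it includes every differentiable convex loss. Let $f^\star$ be the optimal value, and let $\Gamma$ be the maximum of $\|\nabla f\|$ on the feasible set.

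For a finite set $S\subset\mathcal A$, let $v(S)$ be the minimum of $f$ on $\mathrm{co}(S,\tau)$. An atom $\boldsymbol a$ is *improving* for $S$ if $v(S\cup\{\boldsymbol a\})<v(S)$. If $\boldsymbol x$ is any minimizer on $\mathrm{co}(S,\tau)$, first-order optimality shows that this is equivalent to

$$\langle\nabla f(\boldsymbol x),\tau\boldsymbol a-\boldsymbol x\rangle<0. \tag{2}$$

Atoms are drawn from a probability distribution $\pi$ on $\mathcal A$. We write $\nu(S)$ for the probability that an atom drawn from $\pi$ is improving for $S$.

Section 3 states the algorithm, and Section 4 proves the rates. Section 5 applies them to the three problems treated in [1] and discusses optimality. Section 6 concludes.

## 3. ALGORITHM

Algorithm 1 is the method of [1] with the random gridding of its Section 5.2. Its two optional reoptimizations are carried out exactly.

**Algorithm 1** Forward-backward algorithm with random gridding

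1. **Input:** distribution $\pi$, grid size $r\ge1$, bound $\tau$, parameter $0\le\eta<1$.
2. **Initialize:** choose a basis $\mathcal A_0$ of at most $m$ atoms, and a minimizer $\boldsymbol x_0$ of $f$ on $\mathrm{co}(\mathcal A_0,\tau)$. Repeat Steps 3–8 for $t=0,1,\dots$
3. **FORWARD STEP.** Draw a grid $\mathcal G_t$ of $r$ independent atoms from $\pi$. Let $\boldsymbol a'$ minimize $\langle\nabla f(\boldsymbol x_t),\boldsymbol a\rangle$ over $\mathcal G_t$.
4. If $\boldsymbol a'$ is not improving, keep $\mathcal A_t$ and $\boldsymbol x_t$ and end the iteration, which we then call *idle*.
5. Set $\tilde{\mathcal A}=\mathcal A_t\cup\{\boldsymbol a'\}$. Find a minimizer $\tilde{\boldsymbol x}=\sum c_{\boldsymbol a}\boldsymbol a$ on $\mathrm{co}(\tilde{\mathcal A},\tau)$, with at most $m$ nonzero coefficients if possible.
6. **BACKWARD STEP.** Let $\boldsymbol a''$ minimize $f(\tilde{\boldsymbol x}-c_{\boldsymbol a}\boldsymbol a)$ over $\tilde{\mathcal A}$.
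7. Find a minimizer $\bar{\boldsymbol x}$ on $\mathrm{co}(\tilde{\mathcal A}\setminus\{\boldsymbol a''\},\tau)$.
8. If $f(\bar{\boldsymbol x})-f(\tilde{\boldsymbol x})\le\eta[f(\boldsymbol x_t)-f(\tilde{\boldsymbol x})]$, set $(\mathcal A_{t+1},\boldsymbol x_{t+1})=(\tilde{\mathcal A}\setminus\{\boldsymbol a''\},\bar{\boldsymbol x})$. Otherwise set it to $(\tilde{\mathcal A},\tilde{\boldsymbol x})$.

Ties may be broken by any measurable rule. We also consider the *adaptive rule*, which draws $\boldsymbol a'$ from $\pi$ conditioned on (2). It is Algorithm 1 with $r=1$ and the idle iterations skipped.

Write $v_t=v(\mathcal A_t)=f(\boldsymbol x_t)$ and $\nu_t=\nu(\mathcal A_t)$. The analysis rests on three properties.

**(P1)** We have $\mathcal A_{t+1}\subset\mathcal A_t\cup\mathcal G_t$. If $\mathcal G_t$ contains an improving atom, then $v_{t+1}<v_t$. Otherwise the basis is unchanged.

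**(P2)** If $\nu_t>0$, then $|\mathcal A_t|\le m$.

**(P3)** If no atom of $S'$ is improving for $S$, then $v(S\cup S')=v(S)$.

Property (P1) holds because $\eta<1$. Property (P3) follows from (2), and is a form of the locality axiom of LP-type problems [15].

For (P2), suppose that $|\mathcal A_t|\le m$ and that $\tilde{\boldsymbol x}$ does not solve (1). Then $\nabla F(\boldsymbol\Phi\tilde{\boldsymbol x})\ne0$, so $\boldsymbol\Phi\tilde{\boldsymbol x}$ lies in a face of $\boldsymbol\Phi\,\mathrm{co}(\tilde{\mathcal A},\tau)$ of dimension at most $m-1$. By Carathéodory's theorem, $m$ nonzero coefficients suffice in Step 5. If $|\tilde{\mathcal A}|=m+1$, the backward step therefore removes an atom at no cost. The basis can thus exceed $m$ atoms only at a solution, where no atom is improving.

## 4. ANALYSIS

We need two definitions.

**Definition.** For $\rho>0$, let $T_\rho$ be the first time $t$ with $\nu_t\le\rho$.

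**Definition.** Let $H\ge2R$ and $\alpha>0$. The distribution $\pi$ is *$(H,\alpha)$-regular* if, for every unit vector $\boldsymbol w$ and every $0<u\le2R$,

$$\pi\Big\{\boldsymbol a:\ \langle\boldsymbol w,\boldsymbol a\rangle>\max_{\boldsymbol b\in\mathcal A}\langle\boldsymbol w,\boldsymbol b\rangle-u\Big\}\ge(u/H)^{1/\alpha}.$$

Every compact atomic set carries a regular distribution. For $l\ge1$, spread mass $2^{-l}$ uniformly over a $2^{-l}R$-net of $\mathcal A$ with at most $(3\cdot2^l)^p$ points. The least $l$ with $2^{-l}R<u$ satisfies $2^l\le4R/u$. The set above contains a point of that net, so its mass is at least $(u/(12R))^{p+1}$.

**Theorem 4.1.** *There are constants $C=C(m)$ and $D=D(m,r)$ such that, for every problem (1), every $\pi$, every $\eta<1$ and every $\rho>0$,*

$$\mathbb E\,T_\rho\le\frac{C}{r\rho}+D. \tag{3}$$

*Consequently, the following hold for all integers $k\ge1$ and $T\ge4kD$.*

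*(a) If $\pi$ is $(H,\alpha)$-regular, then with probability at least $1-2^{-k}$,*

$$f(\boldsymbol x_T)-f^\star\le\tau\Gamma H\Big(\frac{4kC}{rT}\Big)^{\alpha}.$$

*(b) Let $\mathcal G$ be an independent grid of $N$ atoms drawn from $\pi$. Then $f(\boldsymbol x_T)\le v(\mathcal G)$ with probability at least $1-2^{-k}-4kCN/(rT)$.*

**Theorem 4.2.** *There is a constant $B=B(m,r)$ such that, for $0<\rho\le1$, the expected number of non-idle iterations before $T_\rho$ is at most*

$$B\,\big(1+\ln(1/\rho)\big)^m. \tag{4}$$

*Consequently, if $\pi$ is $(H,\alpha)$-regular, then after $T$ iterations of the adaptive rule, with probability at least $1-2^{-k}$,*

$$f(\boldsymbol x_T)-f^\star\le\tau\Gamma H\exp\Big(\alpha-\alpha\Big(\frac{T}{2kB}\Big)^{1/m}\Big),\qquad B=B(m,1).$$

The idea of the proofs is as follows. While an atom stays in the basis, fewer places in the basis can change, and we use induction. If the basis is renewed, the new basis is comparable to the optimum of a fresh sample. Fresh samples cannot keep beating the current value, so renewals are rare. Two lemmas make this precise.

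**Lemma 4.3.** *Let $P$ be a finite set of atoms, let $X_1,\dots,X_n$ be independent draws from $\pi$, and let $\rho>0$. Put $K=2(2+2n\rho)^m$. For $J\subset\{1,\dots,n\}$, put $S_J=P\cup\{X_i:i\in J\}$. There is a probability measure $\mu$ on $\mathbb R$ with the following properties.*

*(i) For every interval $I$,*

$$\mathbb P\big(\exists J:\ |J|\le m,\ \nu(S_J)\le\rho,\ v(S_J)\in I\big)\le K\mu(I).$$

*(ii) For every finite $S\supset P$, we have $\mu\big((-\infty,v(S))\big)\le n\,\nu(S)$.*

*Proof.* Keep each index independently with probability $\theta=1/(2+2n\rho)$. Let $\mathcal X$ be the set of kept atoms, and let $\mu$ be the law of $v(P\cup\mathcal X)$. If no $X_i$ is improving for $S$, then (P3) gives $v(P\cup\mathcal X)\ge v(S\cup\mathcal X)=v(S)$. This proves (ii).

Call $J$ a *witness* if it meets the three conditions in (i). This depends only on $(X_i)_{i\in J}$. Fix an order on the index sets, and let $E_J$ be the event that $J$ is the first witness. Let $E'_J$ be the event that $J$ is the first witness consisting of kept indices, and that no kept atom is improving for $S_J$. The events $E'_J$ are disjoint. By (P3), each implies $v(P\cup\mathcal X)\in I$.

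Condition on values $(X_i)_{i\in J}$ that make $J$ a witness, and put $\nu=\nu(S_J)$. The probability that all of $J$ is kept, and that no kept atom is improving for $S_J$, is at least

$$\theta^m(1-\theta\nu)^n\ge\theta^m(1-n\theta\rho)\ge1/K.$$

Condition on this event as well. The kept atoms outside $J$ can then be generated as follows. Draw each $X_i$ from $\pi$. Erase it if it is improving, and otherwise keep it with probability $\theta/(1-\theta\nu)$. This number is at most $1$ because $\theta\le1/2$.

Erasing atoms cannot create a witness. So the conditional probability that no kept witness precedes $J$ is at least the probability that no witness precedes $J$ in a full sample. Hence $\mathbb P(E'_J)\ge\mathbb P(E_J)/K$. Summing over $J$ proves (i). ∎

**Lemma 4.4.** *Fix $P$, $\rho$, and $W$ disjoint windows of consecutive iterations, each of which draws $n$ atoms. Call a window successful if some basis $\mathcal A_t$ produced in it satisfies all of the following:*

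- *it contains $P$, and its other atoms were drawn in the window;*
- *$0<\nu_t\le\rho$;*
- *$v_t$ is smaller than the value at the start of the window.*

*The expected number of successful windows is at most $\sqrt{2KW}$, with $K$ as in Lemma 4.3.*

*Proof.* Let $b_i$ and $b_i'$ be the values at the start and end of window $i$, and put $\xi_i=\mu([b_i',b_i))$. These intervals are disjoint, so $\sum_i\xi_i\le1$.

Condition on the history up to the start of window $i$, and let $\sigma_i$ be the conditional probability of success. For $z>0$, the interval $I_z=\{u<b_i:\mu([u,b_i))\le z\}$ has $\mu(I_z)\le z$. If the window is successful and $\xi_i\le z$, then the successful basis has its value in $I_z$. By Lemma 4.3(i), this has conditional probability at most $Kz$.

Thus $\xi_i>z$ with conditional probability at least $\sigma_i-Kz$. Integrating over $0<z<\sigma_i/K$ gives $\mathbb E\xi_i\ge\mathbb E\sigma_i^2/(2K)$. Therefore $\sum_i\mathbb E\sigma_i^2\le2K$, and the Cauchy–Schwarz inequality completes the proof. ∎

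Both theorems are proved by induction on the number of places in the basis that may change. Given a starting time and a subset $P$ of the basis at that time, let $\zeta(P,\rho)$ be the number of iterations until

$$P\not\subset\mathcal A_t\quad\text{or}\quad\nu_t\le\rho.$$

All bounds below hold conditionally on the history up to the starting time, which may be a stopping time. We relabel that time as $0$.

*Proof of Theorem 4.1.* We show for $j=0,\dots,m$ that

$$\mathbb E\,\zeta(P,\rho)\le U_j(\rho):=\frac{C_j}{r\rho}+D_j\quad\text{whenever }|P|\ge m-j, \tag{5}$$

where $C_j$ depends only on $m$, and $D_j$ only on $m$ and $r$. The case $j=m$, $P=\emptyset$ is (3). Write $\zeta=\zeta(P,\rho)$. We may assume $\rho<1$, since otherwise $\zeta=0$.

*The base case.* Before $\zeta$, each iteration is non-idle with probability at least $1-(1-\rho)^r\ge r\rho/(1+r\rho)$. The expected time until $\zeta$ or the end of the first non-idle iteration is therefore at most $1/(r\rho)+1$. After that iteration, $v_t<v_0\le v(P)$, so $\mathcal A_t\ne P$ forever. If $|P|\ge m$, then (P2) shows that $\zeta$ has been reached. This proves (5) for $j=0$.

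Now let $j\ge1$. After paying for this initial wait, we may assume that $\mathcal A_t\ne P$ for all $t$. Let $N\ge Q\ge8$ be powers of two. We bound the probability of the event $Z=\{\zeta>2N\}$.

*A covering of the time axis.* A *block* of length $s$, where $s$ is a power of two, is a set of times $\{is,\dots,(i+1)s-1\}\subset[0,2N)$. It is *held* if there is an atom $\boldsymbol a\notin P$ such that $P\cup\{\boldsymbol a\}\subset\mathcal A_t$ and $\nu_t>0$ throughout the block. There are at most $m$ candidates for $\boldsymbol a$ at time $is$. The induction hypothesis and Markov's inequality give, for every $\rho'>0$,

$$\mathbb P(\text{the block is held and }\nu_t>\rho'\text{ throughout it})\le mU_{j-1}(\rho')/s. \tag{6}$$

A held block is *fresh* if $i\ge4$ and no atom outside $P$ belongs to all of $\mathcal A_{(i-4)s},\dots,\mathcal A_{is}$.

Suppose that $Z$ occurs. Then every block of length $1$ is held. If a held block with $i\ge4$ is not fresh, then $[(i-4)s,is)$ contains a held block of length $2s$. Start from any time $t\in[N,2N)$ and repeat this doubling. Stop at a fresh block or at length $N/Q$.

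The block of length $s$ in this chain starts in $(t-4s,t]$. Since $s\le N/8$, its index satisfies $i\ge4$, so the chain is well defined. Also, a block of length $s$ is reached from at most $4s$ starting times.

Let $Y_s$ be the number of fresh blocks of length $s$. Let $Y$ be the number of held blocks of length $N/Q$ on which $\nu_t>\rho$ throughout. We have shown that

$$\mathbb P(Z)\le\frac4Q\,\mathbb EY+\sum_{s<N/Q}\frac{4s}{N}\,\mathbb EY_s. \tag{7}$$

By (6), the first term is at most $8mQ\,U_{j-1}(\rho)/N$.

*Counting fresh blocks.* Choose thresholds $\rho_s>0$. Fresh blocks with $\nu_t>\rho_s$ throughout are controlled by (6). Suppose instead that $\nu_t\le\rho_s$ at some time $t$ in a fresh block. The nonempty set $\mathcal A_t\setminus P$ consists of atoms added at iteration $(i-4)s$ or later. In particular, $v_t<v_{(i-4)s}$. So the window of iterations $[(i-4)s,(i+1)s)$ is successful, with $n=5rs$ and threshold $\rho_s$.

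These windows form five families, each of at most $2N/s$ disjoint windows. By Lemma 4.4,

$$\frac{4s}{N}\,\mathbb EY_s\le\frac{8m\,U_{j-1}(\rho_s)}{s}+40\sqrt{\frac{K_s\,s}{N}},\qquad K_s=2(2+10rs\rho_s)^m. \tag{8}$$

If $\rho_s=1$, the first term can be omitted, because $\nu_t>1$ is impossible.

Fix $s_0\ge1$. Take $\rho_s=1$ for $s<s_0$, so that $K_s\le2(12rs_0)^m$. For $s\ge s_0$ take $\rho_s=(N/s)^{1/(2m)}/(rs)$, so that $K_s\le2\cdot12^m(N/s)^{1/2}$. Summing the geometric series in (7) and (8) gives

$$\mathbb P(Z)\le c\left[C_{j-1}Q^{-1/(2m)}+Q^{-1/4}+\frac{D_{j-1}}{s_0}+\sqrt{\frac{(rs_0)^ms_0}{N}}+\frac{Q\,U_{j-1}(\rho)}{N}\right],$$

where $c$ depends only on $m$.

We make each term in the brackets at most $1/(10c)$. For the first two, choose $Q$ large, depending only on $m$. For the third, choose $s_0$ large, depending on $m$ and $r$. For the last two, let $N$ be the least power of two exceeding $10cQ\,U_{j-1}(\rho)+N_0$, with a suitable $N_0=N_0(m,r)\ge Q$.

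Then $\mathbb P(\zeta>2N)\le1/2$. Restarting this estimate every $2N$ iterations gives $\mathbb E\zeta\le4N$. Adding the initial wait proves (5) with $C_j=80cQC_{j-1}+1$ and a suitable $D_j$.

*The consequences.* Let $U=C/(r\rho)+D$. Markov's inequality and $k$ restarts give $\mathbb P(T_\rho>2kU)\le2^{-k}$. For $\rho=4kC/(rT)$ and $T\ge4kD$, we have $2kU\le T$. So $T_\rho\le T$ with probability at least $1-2^{-k}$.

With probability at least $1-N\rho$, the grid $\mathcal G$ in (b) has no improving atom for the basis at time $T_\rho$. Then (P3) gives $v_{T_\rho}\le v(\mathcal G)$. Since $v_t$ is nonincreasing, (b) follows.

For (a), suppose $v_t>f^\star$, and put

$$\boldsymbol w=-\frac{\nabla f(\boldsymbol x_t)}{\|\nabla f(\boldsymbol x_t)\|},\qquad u=\max_{\boldsymbol a\in\mathcal A}\langle\boldsymbol w,\boldsymbol a\rangle-\frac{\langle\boldsymbol w,\boldsymbol x_t\rangle}{\tau}.$$

Since $\boldsymbol 0\in\mathrm{co}(\mathcal A_t,\tau)$, optimality gives $\langle\boldsymbol w,\boldsymbol x_t\rangle\ge0$. Convexity then yields $v_t-f^\star\le\tau\|\nabla f(\boldsymbol x_t)\|u$, and $0<u\le2R$. By (2), the improving atoms form exactly the set in the definition of regularity. Hence

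$$v_t-f^\star\le\tau\|\nabla f(\boldsymbol x_t)\|\,H\nu_t^{\alpha}. \tag{9}$$

Applying (9) at $t=T_\rho$ proves (a). ∎

*Proof of Theorem 4.2.* Put $\Lambda=1+\ln(1/\rho)$. Constants in this proof depend only on $m$ and $r$. By (5), from any starting time and for every $\rho'>0$,

$$\mathbb E\,\zeta(\emptyset,\rho')\le C_*/\rho',\qquad C_*=C/r+D. \tag{10}$$

We show that if $|P|\ge m-j$, then the expected number of non-idle iterations before $\zeta=\zeta(P,\rho)$ is at most $B_j\Lambda^j$. For $j=0$ there is at most one such iteration, as shown above. Let $j\ge1$, and assume $\zeta\ge1$.

Split $[0,\zeta)$ into consecutive *epochs*. An epoch that starts at time $e$ ends as soon as $v_t<v_e$ and every atom of $\mathcal A_e\setminus P$ has left the basis at least once. It is cut off at $\zeta$ if that comes first.

Apply the induction hypothesis at time $e$ to $P\cup\{\boldsymbol a\}$, for each $\boldsymbol a\in\mathcal A_e\setminus P$. The conditional expected number of non-idle iterations in the epoch is then at most $1+mB_{j-1}\Lambda^{j-1}$. It remains to show that the expected number of epochs is $O(\Lambda)$.

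*Short epochs are unlikely.* Let $q_t=\min_{0\le t'\le t}\nu_{t'}$. Condition on the history up to the start $e$ of an epoch. Write $q=q_e$, and let $d$ be the length of the epoch. Fix $\gamma\in(0,1]$. For each power of two $s\le\gamma/q$, define

$$Z_s=\{d\le s\ \text{ and }\ \zeta>e+2s\},\qquad\rho_s=(sq)^{-1/(2m)}/s.$$

By (10), the probability that $\nu_t>\rho_s$ for all $t\in[e+s,e+2s]$ is at most $C_*(sq)^{1/(2m)}$.

Suppose instead that $Z_s$ occurs and $\nu_t\le\rho_s$ at one of these times. The epoch has already ended, and it was not cut off. So $\mathcal A_t$ consists of $P$ and at most $m$ of the $n=2rs$ atoms drawn in iterations $[e,e+2s)$, and $v_t<v_e$.

Let $S\supset P$ be the earlier basis with $\nu(S)=q$. Then $v_e\le v(S)$. By both parts of Lemma 4.3, this second case has probability at most

$$2(2+4rs\rho_s)^m\cdot2rsq\le4r(6r)^m(sq)^{1/2}.$$

Both bounds are geometric in $s$. For a small enough constant $\gamma$, their sum over $s\le\gamma/q$ is at most $1/2$. Call the epoch *long* if none of the events $Z_s$ occurs. Each epoch is long with conditional probability at least $1/2$. So the expected number of epochs is at most twice the expected number of long epochs.

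*There are few long epochs.* For a long epoch, let $s$ be the least power of two with $s\ge d$, so that $s<2d$. Either $s>\gamma/q_e$ or $\zeta\le e+2s$. Therefore

$$\zeta-e<4d\qquad\text{or}\qquad d\,q_e>\gamma/2.$$

An epoch of the first kind shrinks the remaining time $\zeta-e$ to less than $3/4$ of its value. There are at most $1+\log_{4/3}\zeta$ such epochs. By (10) and Jensen's inequality, their expected number is $O(\Lambda)$.

In an epoch of the second kind, either $q_t$ falls below $q_e/2$, or the sum of $q_t$ over the epoch exceeds $\gamma/4$. Since $\rho<q_t\le1$ before $\zeta$, the former happens at most $\log_2(1/\rho)$ times. For the latter, (10) gives

$$\mathbb E\sum_{t<\zeta}q_t\le\sum_{l=0}^{\lfloor\log_2(1/\rho)\rfloor}2^{-l}\,\mathbb E\,\#\{t:q_t>2^{-l-1}\}\le2C_*\big(1+\log_2(1/\rho)\big).$$

So the expected number of long epochs is $O(\Lambda)$. This completes the induction, and the case $j=m$, $P=\emptyset$ is (4).

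Markov's inequality and $k$ restarts show that the adaptive rule reaches $\nu_t\le\rho$ within $2kB\Lambda^m$ iterations, with probability at least $1-2^{-k}$. If $T\ge2kB$, choose $\rho$ so that $2kB\Lambda^m=T$ and apply (9). If $T<2kB$, the stated bound follows from (9) with $\nu_t\le1$. ∎

## 5. APPLICATIONS AND RESULTS

The number of measurements $m$ is fixed throughout this section.

### 5.1. Sparse Signal Recovery

Let $\mathcal A$ have $n$ atoms, and let $\pi$ be uniform. For the $\ell_1$ norm, $n=2p$. If $\nu_t\le1/(2n)$, then no atom is improving, and $\boldsymbol x_t$ solves (1) exactly.

With $r=1$, Algorithm 1 therefore finds an exact solution after examining $O(n)$ atoms and adding $O(\log^m n)$ of them, in expectation. A single greedy step already examines $n$ atoms. The constants do not depend on $\boldsymbol\Phi$, the data or $\tau$, whereas the linear rates of [5] involve a condition number.

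The exponent $m$ in (4) cannot be lowered. Take $n$ points of $\mathbb R^m$ such that the last coordinate axis meets the convex hull of no $m-1$ of them. The process of [11, 12] maintains $m$ points whose convex hull meets this axis. At each step it pivots in a uniformly random point below their hyperplane.

Translate the points along the axis until their last coordinates are negative, and use them as atoms. Set $\tau=1$, $\boldsymbol\Phi=I$ and $F(\boldsymbol z)=z_m+M\sum_{i<m}z_i^2$. For large $M$, the minimizer for each such basis lies in the relative interior of its simplex, with gradient normal to the hyperplane. The improving atoms are then the points below the hyperplane, and the backward step removes the point that the pivot removes. So the adaptive rule is this process, which can take $\Omega(\log^m n)$ steps in expectation [12].

### 5.2. Moment Problems in Signal Processing

Let $\boldsymbol a(\varphi)=(e^{2\pi i\varphi t_j})_{j=1}^n$ with integer sampling times $t_j$, viewed as a vector in $\mathbb R^{2n}$. Let $f(\boldsymbol x)=\frac12\|\boldsymbol y-\boldsymbol x\|^2$, and draw frequencies uniformly from $[0,1)$.

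Put $M=\max_\varphi\|d^2\boldsymbol a/d\varphi^2\|$. For a unit vector $\boldsymbol w$, the periodic function $\langle\boldsymbol w,\boldsymbol a(\varphi)\rangle$ has zero derivative at its maximum. It therefore stays within $u$ of the maximum on a set of measure at least $\min(1,\sqrt{8u/M})$. So the distribution is regular with $\alpha=2$ and $H=\max(2R,M/8)$.

For every $\boldsymbol y$ and any fixed confidence level, Theorem 4.1 gives

$$f(\boldsymbol x_T)-f^\star=O\big((rT)^{-2}\big)\qquad(T\to\infty).$$

No separation of the frequencies is needed. If $f^\star=0$, then $\|\nabla f(\boldsymbol x_t)\|=\sqrt{2v_t}$, and (9) improves the bound to $O((rT)^{-4})$.

No method that combines the sampled atoms has a better worst-case order. Suppose that the $t_j$ have greatest common divisor $1$. Then $\|\boldsymbol a(\varphi)-\boldsymbol a(0)\|\ge c\,\mathrm{dist}(\varphi,\mathbb Z)$ for some $c>0$. Take $\boldsymbol y=2\tau\boldsymbol a(0)$, so that the solution is $\boldsymbol x^\star=\tau\boldsymbol a(0)$. Let $S$ be the set of all $rT$ sampled atoms. Every $\boldsymbol x\in\mathrm{co}(S,\tau)$ satisfies

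$$f(\boldsymbol x)-f^\star\ge\langle\nabla f(\boldsymbol x^\star),\boldsymbol x-\boldsymbol x^\star\rangle\ge\tau^2\min\Big(n,\ \tfrac12\min_{\boldsymbol a\in S}\|\boldsymbol a-\boldsymbol a(0)\|^2\Big).$$

With probability at least $1/2$, no sampled frequency is within $1/(4rT)$ of an integer. The error is then $\Omega((rT)^{-2})$.

### 5.3. Group Sparse Models

For the latent group lasso, the atoms are the unit vectors supported on one of finitely many groups, which may overlap. Suppose that each group has at most $g$ coordinates. Draw a group uniformly, and then a uniform unit vector on it. An open ball of radius $u\le2$ about any atom has mass at least a constant times $u^g$. So this distribution is regular with $\alpha=1/g$.

The improving atoms of each group form a spherical cap, determined by $\langle\nabla f(\boldsymbol x_t),\boldsymbol x_t\rangle$ and the gradient on that group. The adaptive rule thus needs one pass over the groups, as the greedy rule does. By Theorem 4.2, its error is $\exp(-\Omega(T^{1/m}))$ for every pattern of overlaps and all data.

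## 6. CONCLUSIONS AND FURTHER RESEARCH

With exact reoptimization, the forward-backward algorithm needs no global search over the atoms. Grids of constant size give the optimal rate $1/T^2$ for moment problems. One random improving atom per iteration gives a rate faster than every power of $T$ on every compact atomic set. In both cases the basis has at most $m$ atoms until a solution is found.

These are statements for fixed $m$. Our proof gives only $\log C=m^{O(m)}$, so the dimension-free bound of [1] can be smaller when $T$ is moderate. When a global search is available, running both methods and reporting the better iterate gives the minimum of the two bounds. It remains open whether the constants can be reduced substantially, and whether a few projected gradient steps can replace exact reoptimization.
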